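\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\rt}{\text{\o}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}

\title{Subexponential error decay for shortest-path aggregation\\ on sparse random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized binary hypothesis testing on networks with cycles, in the model of Kanoria and Montanari. Nodes speak once, in order of decreasing distance from a root, and each broadcasts one letter of a fixed finite alphabet. Decision rules may depend on the node and on the whole graph.

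We prove that on random regular graphs of fixed degree, and on Erd\H{o}s--R\'enyi graphs of fixed average degree, the optimal error probability with $n$ nodes is $\exp\{-o(n)\}$ with high probability. The same bound holds on all bounded-degree networks with $n$ sensors in which a typical sensor has boundedly many shortest paths to the root. The main step concerns formulas: every formula with $n$ variables, $O(n)$ leaves, bounded fan-in and a fixed finite alphabet has a level set within Hamming distance $o(n)$ of every input. In particular, no such formula computes approximate majority. The results are qualitative, and we do not identify the order of the $o(n)$ term.
\end{abstract}

\section{Introduction}

Consider a network $G=(V,E)$ with a root $\rt$ and a set $U\subseteq V$ of $n$ sensors. Each sensor sees a noisy observation of an unknown bit $s$, and the observations are i.i.d.\ given $s$. The nodes speak once, those farthest from the root first, and each broadcasts a letter of a finite alphabet $\cM$ to its neighbors. The root then guesses $s$. An observer holding all the data would err with probability $\exp\{-\Theta(n)\}$. Kanoria and Montanari \cite{KM} formulated this model and raised the following problem, singling out networks of small average degree.

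\begin{quote}
\emph{On which networks can the root also make its error probability exponentially small in $n$?}
\end{quote}

Earlier work concentrates on trees. Exponential decay is possible on the star, and more generally on trees of bounded height \cite{TTWtrees,TTWbayes}. With binary messages it is impossible on the line \cite{TTWtandem}. On the $k$-ary tree, \cite{KM} proves that
\begin{equation}\label{eq:rho}
\prob(\sigma_{\rt}\ne s)\ge \exp\{-Cn^{\rho}\},\qquad \rho<1,
\end{equation}
where $\sigma_{\rt}$ is the root's guess. This is shown for all rules if $|\cM|=2$, and for node-independent rules obeying irreducibility conditions if $|\cM|\ge3$. Zhang et al.\ \cite{Zhang} analyze further schemes on these trees.

Cycles change the nature of the problem. On a tree, the messages entering a node are independent given $s$. Hence likelihood-ratio quantizers are optimal \cite{Tsitsiklis}, and a misleading input can be assembled from separate choices in the subtrees. Neither argument survives when an observation reaches the root along two routes. Choices made in different branches may then contradict each other, and the rules can exploit this, for instance by comparing parities. Local tree-likeness does not remove the difficulty. In a sparse random graph one expects a positive fraction of the nodes to have several shortest paths to the root, and conditioning on their observations already costs a factor $\exp\{-\Theta(n)\}$.

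We show that a bounded amount of such redundancy does not restore exponential decay. For every finite alphabet and arbitrary node-dependent rules, we prove that
\begin{equation}\label{eq:subexp}
\prob(\sigma_{\rt}\ne s)\ge\exp\{-o(n)\}
\end{equation}
in the following cases.
\begin{enumerate}
\item The degrees are bounded, and the number of shortest paths from a uniformly chosen sensor to the root is tight (Theorem~\ref{thm:network}).
\item The network is a random $d$-regular graph, or an Erd\H{o}s--R\'enyi graph of average degree $d$, with $d$ fixed and a sensor at every node. Here \eqref{eq:subexp} holds with high probability over the graph (Theorem~\ref{thm:random}).
\item The degrees are at most $k+1$, for a fixed $k\ge2$, and all nodes exchange letters in every round, for at most $\log_k n+O(1)$ rounds (Theorem~\ref{thm:rounds}).
\end{enumerate}
The first case includes all bounded-degree trees. It thus gives, in the form \eqref{eq:subexp}, the bound without irreducibility conditions that was conjectured in \cite{KM}. Some limit on the number of paths is necessary. For any $\kappa>0$, there are locally tree-like networks of maximum degree three, with at most $n^{\kappa}$ shortest paths per sensor, on which a large constant alphabet gives exponential decay at low noise (Proposition~\ref{prop:scheme}).

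Behind these results is a statement about formulas (Theorem~\ref{thm:formula}). A linear-size formula of bounded fan-in over a fixed finite alphabet has one output value that can be reached from every input by changing $o(n)$ variables. Consequently \emph{approximate majority}, the task of separating strings with at most $\eps n$ ones from strings with at most $\eps n$ zeros, requires superlinear formulas over every finite basis and every finite alphabet.

Superlinear bounds for exact symmetric functions such as majority are classical \cite{HS,Vilfan,FMP,Pudlak,BS}. They rest on restrictions to small sets of variables, under which an approximate majority may become constant. For approximate majority, superlinear bounds are known for monotone contact networks, by the length--width inequality of \cite{MS}, and for constant-depth circuits \cite{CR,KS,Cook}. Wang \cite{Wang} proved that read-once branching programs need linear width to count approximately. We know of no earlier superlinear bound for formulas of unrestricted depth with nonmonotone gates.

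The proof makes the formula constant on a large structured set, a strategy used for constant-depth circuits in \cite{CR,KS}. Our sets are defined by equations in finite groups. We obtain one equation from a homogeneous comb in the formula, using Ramsey's theorem and finite semigroups in the tradition of \cite{HS,Vilfan,Pudlak,BS}. Two further steps give the result. First, in a formula that reads disjoint sets of variables, such equations can be accumulated until almost no variable has to be held fixed. Second, the equations for overlapping parts of a formula can be placed at widely separated scales, and they then have common solutions near every point.

Several problems remain open. Our argument gives an extremely slow rate in \eqref{eq:subexp}, and we do not know whether \eqref{eq:rho} holds on sparse random graphs. We do not know how many paths per sensor exponential decay requires, between a diverging number and $n^{\kappa}$. Random graphs of logarithmic degree are also not covered.

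Section~\ref{sec:model} sets up the model. Section~\ref{sec:bounded} treats bounded degrees by means of a key lemma, which is proved in Section~\ref{sec:key}. Section~\ref{sec:random} deals with random graphs, and Section~\ref{sec:discussion} examines the assumptions.

\section{Model Definition}\label{sec:model}

The bit $s$ has prior $(\pi_0,\pi_1)$, with $\pi_0,\pi_1>0$. Given $s$, the signals $(x_i)_{i\in U}$ are i.i.d.\ with law $p_s$ on a finite set $\cX$. As in \cite{KM}, we assume $p_*\equiv\min_{s,x}p_s(x)>0$. These data and the alphabet $\cM$ stay fixed as $n=|U|$ grows.

The graph $G$ is finite, and only the component of $\rt$ takes part in the protocol. Let $\partial i$ be the set of neighbors of $i$ that are one step farther from $\rt$. Node $i$ broadcasts
\[
\sigma_i=f_i(x_i,\sigma_{\partial i})\in\cM ,
\]
where $x_i$ is omitted if $i\notin U$. The root's decision $\sigma_{\rt}$ lies in $\{0,1\}$. We write $P^*(G)$ for the minimum of $\prob(\sigma_{\rt}\ne s)$ over all rules. Randomization does not lower this minimum, since one can fix the best random seed. We write $\gamma(i)$ for the number of shortest paths between $i$ and $\rt$.

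\begin{definition}
A \emph{formula} in the variables $x_1,\dots,x_n\in\cX$, over an alphabet $\cA$ of $m$ letters, is a finite rooted tree in which each node $v$ computes a value $F_v(x)\in\cA$. A leaf computes a constant or a function of one variable. Any other node is a \emph{gate}, and applies an arbitrary function to the values of its children. The \emph{fan-in} is the largest number of children. The formula computes the value $F(x)$ of its root.
\end{definition}

A variable may occur at many leaves. Each node counts as lying below itself, and $|v|$ denotes the number of leaves below $v$. Two nodes are \emph{incomparable} if neither is below the other.

A set $A\subseteq\cX^n$ is \emph{$\eps$-dense} if every point of $\cX^n$ is within Hamming distance $\eps n$ of $A$. A \emph{level set} of a function is the preimage of one value. To \emph{freeze} a variable is to fix its value, arbitrarily unless stated otherwise. If freezing at most $\eps' n$ variables leaves a function with an $\eps$-dense level set, then the original function has an $(\eps+\eps')$-dense one.

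\begin{lemma}\label{lem:dense}
If $\sigma_{\rt}$, as a function of the signals, has an $\eps$-dense level set with $\eps\le1/2$, then
\[
\prob(\sigma_{\rt}\neq s)\ge\min(\pi_0,\pi_1)\,e^{-n\psi(\eps)},\qquad
\psi(\eps)\equiv h(\eps)+\eps\log(|\cX|/p_*),
\]
where $h$ is the binary entropy. Note that $\psi(\eps)\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Map each $x$ to a nearest point of the level set $A$. Under either hypothesis, the image has at least $p_*^{\eps n}$ times the probability of $x$. Each point of $A$ has at most $e^{nh(\eps)}|\cX|^{\eps n}$ preimages. Hence $A$ has probability at least $e^{-n\psi(\eps)}$ under both hypotheses, and the decision on $A$ is wrong under one of them.
\end{proof}

\section{Networks of bounded degree}\label{sec:bounded}

Consider a sequence of rooted connected networks $G_t$ with sensor sets $U_t$, where $|U_t|\to\infty$.

\begin{assumption}\label{ass:paths}
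The number of shortest paths from a typical sensor is tight:
\[
\lim_{r\to\infty}\limsup_{t\to\infty}\frac{|\{i\in U_t:\gamma(i)>r\}|}{|U_t|}=0 .
\]
\end{assumption}

\begin{theorem}\label{thm:network}
If the degrees of the $G_t$ are uniformly bounded and Assumption~\ref{ass:paths} holds, then $P^*(G_t)=\exp\{-o(|U_t|)\}$ for every fixed finite alphabet $\cM$.
\end{theorem}

We derive this from the following combinatorial result.

\begin{theorem}\label{thm:formula}
For all $m,k\ge2$, $r\ge1$ and $\eps>0$ there is $n_0$ with the following property. If $n\ge n_0$, every formula in $n$ variables with $m$ letters, fan-in at most $k$ and at most $rn$ leaves has an $\eps$-dense level set.
\end{theorem}

\begin{corollary}
Fix $\eps\in(0,1/2)$. Let $F_n$ be a function on $\{0,1\}^n$ that equals $0$ on inputs with at most $\eps n$ ones, and $1$ on inputs with at most $\eps n$ zeros. Formulas for $F_n$ with bounded alphabet and bounded fan-in have $\omega(n)$ leaves. Oblivious branching programs of bounded width for $F_n$ have length $\omega(n)$.
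\end{corollary}

Indeed, no level set of $F_n$ is $\eps$-dense, and an oblivious branching program is a formula whose gates lie on one path.

\subsection{Proof of Theorem \ref{thm:network}}

Fix $\eps\in(0,1/4)$. Choose $r$ such that, for large $t$, at most $\eps n$ of the $n=|U_t|$ sensors have $\gamma(i)>r$, and freeze their signals. Now unfold the network. Create a gate for each shortest path starting at $\rt$, and let it apply the rule of its endpoint. Its children are the shortest paths that extend it by one edge, together with a leaf for the endpoint's signal if there is an unfrozen one. A subtree without variables is constant, and we absorb it into the gate above it.

The resulting formula computes $\sigma_{\rt}$. It has bounded fan-in, at most $\max(|\cM|,|\cX|,2)$ letters, and at most $rn$ leaves. By Theorem~\ref{thm:formula}, for large $t$ and every choice of rules, $\sigma_{\rt}$ has a $2\eps$-dense level set. Apply Lemma~\ref{lem:dense} and let $\eps\to0$. \qed

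\subsection{Proof of Theorem \ref{thm:formula}}

The argument uses only certain bounded portions of the formula. We isolate what is needed, since this will let us handle unbounded degrees in Section~\ref{sec:random}. Fix $k\ge2$.

\begin{definition}
A \emph{window} is a connected set of nodes of a formula that contains either all or none of the children of each of its nodes. Its highest node is its \emph{top}, and its nodes with no children in the window are its \emph{inputs}. For $\delta\in(0,1)$, a \emph{$\delta$-window} is a window with positive weights $w$ on its nodes such that:
\begin{enumerate}[(a)]
\item every node $u$ other than an input has at most $k$ children, whose weights sum to $w(u)$ and are each at most $w(u)/2$;
\item every input has at most $\delta$ times the weight of the top.
\end{enumerate}
\end{definition}

Let $W$ be the weight of the top, and let $\tau<W$ be at least the weight of every input. Let $\cC(\tau)$ be the set of nodes of the window that have weight at most $\tau$ and whose parent has weight above $\tau$. Each input lies below exactly one of them. By (a), the nodes with weight in $(2^j\tau,2^{j+1}\tau]$ are pairwise incomparable, so there are at most $W/(2^j\tau)$ of them. Summing over $j\ge0$ and counting children gives
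\begin{equation}\label{eq:cut}
|\cC(\tau)|\le 2kW/\tau .
\end{equation}

\begin{definition}
An \emph{$(\eta,K,\delta,D)$-cover} of a formula in $n$ variables is a family of $\delta$-windows with pairwise incomparable tops, together with a set of \emph{exceptional} leaves, such that:
\begin{enumerate}[({C}1)]
\item at most $\eta n$ leaves are exceptional, and every other leaf lies below an input;
\item each input $z$ has at most $w(z)$ non-exceptional leaves below it;
\item each top $v$ has $|v|\le\delta n$;
\item the tops have total weight at most $Kn$, and there are at most $D$ inputs in all.
\end{enumerate}
\end{definition}

In the next lemma it is essential that $K$ does not depend on $\delta$. Gates outside the windows may have any fan-in.

\begin{lemma}[Key lemma]\label{lem:key}
Fix $m,k\ge2$, $r\ge1$, $\eps\in(0,1)$, and functions $K(\eta)\ge1$ and $D(\eta,\delta)\in\{1,2,\dots\}$. Put $\eta_i=\eps2^{-i}$. There are an integer $I$ and numbers $\delta_1,\dots,\delta_I\in(0,1)$, independent of $n$, with the following property. Suppose a formula in $n$ variables has $m$ letters, at most $rn$ leaves, and an $(\eta_i,K(\eta_i),\delta_i,D(\eta_i,\delta_i))$-cover for each $i\le I$. Then it has a $9\eps$-dense level set.
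\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
We first balance the formula. This is the standard tree-splitting argument (cf.\ \cite{Brent}), carried out by enlarging the alphabet so that no leaf is copied.

Absorb each unary gate into its child, and split wider gates into binary gates that pass on tuples. We get a binary tree with at most $2rn$ nodes and at most $m^k$ letters. A \emph{hole} of a connected set $P$ of nodes is a node outside $P$ whose parent is in $P$. Call $P$ a \emph{fragment} if it has at most two holes. Given $x$, a fragment determines a map from the values at its holes to the value of its highest node. We call this map the value of the fragment. It ranges over a set whose size depends only on $m$ and $k$.

A fragment $P$ with at least two nodes can be partitioned into at most seven fragments, each with at most half as many nodes. To see this, remove a centroid. At most three components remain, each with at most half the nodes. Only the one above the centroid can have three holes. If it does, remove from it a lowest node that has two of these holes below it, which leaves at most three fragments. The removed nodes are fragments by themselves.

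The values of the parts determine the value of $P$. Recursion therefore gives a formula for the same function, with a bounded alphabet, fan-in at most $7$ and at most $2rn$ leaves, in which each child has at most half the leaves of its parent.

In this formula take $w(u)=|u|$. Given $\eta$ and $\delta$, and for large $n$, consider the highest nodes $v$ with $|v|\le\delta n$. By \eqref{eq:cut} there are at most $28r/\delta$ of them. If $|v|<1/\delta$, declare the leaves below $v$ exceptional; this produces $O(1)$ exceptional leaves. Otherwise make $v$ the top of a window whose inputs are the highest nodes $z$ below $v$ with $|z|\le\delta|v|$. There are at most $14/\delta$ of these. For large $n$ we obtain an $(\eta,2r,\delta,\lceil400r/\delta^2\rceil)$-cover. Now apply Lemma~\ref{lem:key} with $k=7$ and with $\eps/9$ in place of $\eps$.
\end{proof}

\section{Proof of the key lemma}\label{sec:key}

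Let $q=m!$ be the order of the symmetric group on $\cA$. Products of maps $\cA\to\cA$ are read from left to right, so the leftmost factor acts first.

\begin{definition}
An \emph{equation} is a condition
\[
g_1(x_{B_1})\,g_2(x_{B_2})\cdots g_L(x_{B_L})=1 ,
\]
where the $B_j$ are disjoint sets of variables and the $g_j$ take values in the symmetric group on $\cA$. Each $B_j$ is designated either as a \emph{block} (possibly empty) or as a single \emph{control} variable. We require that, for any values on the blocks, some choice of the controls satisfies the equation. The \emph{support} is $\bigcup_jB_j$.

A \emph{system} is a family of equations with disjoint supports. A \emph{certificate} for a function is a system, together with frozen values for all variables of the function outside the supports, such that the function is constant on the solutions.
\end{definition}

For example, a parity has a certificate with one equation and no frozen variables. Lemma~\ref{lem:comb} below produces a single equation. Lemma~\ref{lem:window} uses it repeatedly to certify a window while freezing few variables. Lemma~\ref{lem:systems} finds common solutions of several systems near any given point.

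\subsection{One equation}

\begin{lemma}\label{lem:comb}
For every integer $R\ge1$ there are integers $b,\ell\ge1$, depending only on $R$ and $m$, with the following property. Let $Y_1,\dots,Y_\ell$ be disjoint sets of variables, and let $\phi_j:\cX^{Y_j}\to\cA^{\cA}$ and $\beta_j\in\cA^{\cA}$ for $j\le\ell$. For $J\subseteq\{1,\dots,\ell\}$, let $\Psi_J$ be the product whose $j$-th factor is $\phi_j(x_{Y_j})$ if $j\in J$, and $\beta_j$ otherwise.

Then for some $J$ with $|J|\le(R+q)b$, the function $\Psi_J$ has a certificate with one equation. This equation has $R$ blocks, each formed from $b$ of the sets $Y_j$ with $j\in J$. Its controls lie in distinct sets among the remaining ones.
\end{lemma}

\begin{proof}
Let $b\ge(R+q)m^m$ be a multiple of $(m^m)!$, and let $M=(R+q)b$. For $i<j$ put
\[
t_{ij}(x)=\phi_i(x_{Y_i})\,\beta_{i+1}\cdots\beta_{j-1}.
\]
Color $\{i,j\}$ by the set of pairs $(t_{ij}(x),t_{ij}(x'))$, where $x$ and $x'$ differ in at most one variable. The number of colors is bounded in terms of $m$. For large $\ell$, Ramsey's theorem gives $i_1<\dots<i_{M+1}$ with all pairs of one color. Call the $M$ functions $t_{i_ai_{a+1}}$ \emph{factors}. They depend on disjoint sets of variables and have a common range $\Gamma$.

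In the semigroup generated by $\Gamma$, choose a map $e$ with smallest image. After replacing it by a power, we may assume $e^2=e$. Write $e$ as a product of $\lambda\le m^m$ elements of $\Gamma$. For any $u$ in the semigroup, the image of $eue$ is contained in that of $e$, and so equals it. Thus $ue$ permutes the image of $e$. Call this permutation $[u]$, and extend it by the identity to $\cA$. We have $[e]=1$ and
\begin{equation}\label{eq:sandwich}
e\,u_1\,e\,u_2\,e\cdots u_L\,e=e\,[u_1][u_2]\cdots[u_L].
\end{equation}

A \emph{segment} is a run of $b$ consecutive factors. Its value is $[u]$, where $u$ is their product. All segments have the same range $\Lambda$, and $1\in\Lambda$ because $\lambda$ divides $b$. Call $g,g'\in\Lambda$ \emph{adjacent} if a segment takes these values at two assignments that differ in one variable. Since all factors have the same color, this does not depend on the segment. Adjacency connects $\Lambda$, because variables can be changed one at a time.

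Let $H$ be the group generated by $\Lambda$, and let $P$ be a nonempty proper subset of $H$. Some adjacent pair has $Pg\ne Pg'$. Otherwise connectivity would give $Pg=P$ for all $g\in\Lambda$, and hence $P=H$. For this pair, $|P\{g,g'\}|>|P|$. Starting from $P=\{1\}$, we obtain $c\le q-1$ adjacent pairs with
\begin{equation}\label{eq:absorb}
\{g_1,g_1'\}\cdots\{g_c,g_c'\}=H .
\end{equation}

Beginning at the first factor, lay out $R+c$ segments. Before, between and after them place runs of $\lambda$ factors, each run frozen so that its product is $e$. This uses at most $(R+q-1)b+(R+q)\lambda\le M$ factors. Let $J$ consist of their indices $i_a$. The variable sets of the first $R$ segments are the blocks. In segment $R+j$, freeze all variables but one, so that this control can produce both $g_j$ and $g_j'$.

The equation says that the values of the $R+c$ segments have product $1$. By \eqref{eq:absorb}, the controls can always satisfy it. By \eqref{eq:sandwich}, the factors used have product $e$ at every solution. The rest of $\Psi_J$ consists of constants $\beta_j$.
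\end{proof}

\subsection{One window}

\begin{lemma}\label{lem:window}
For every $\xi\in(0,1)$ there is $\delta_*(\xi)>0$, depending also on $m$ and $k$, with the following property. Consider a $\delta_*(\xi)$-window whose top $v$ has weight $W$. Suppose each input $z$ is a function of a set $Y_z$ of variables, where the $Y_z$ are disjoint and $|Y_z|\le w(z)$. Then $F_v$ has a certificate such that:
\begin{enumerate}[(i)]
\item at most $\xi W$ variables are frozen or are controls;
\item the sum, over the equations, of the size of the largest block is at most $\xi W$;
\item the total number of blocks and controls is at most the number of inputs.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c=\xi/(4k)$, and choose $R$ with $cR\ge\max(q+1,1/\xi)$. Take $b$ and $\ell$ from Lemma~\ref{lem:comb}, and set
\[
B=2k^{\ell}/c,\qquad S=\lceil B/c^2\rceil,\qquad\delta_*=B^{-S-1}.
\]
For $0\le i\le S$ let $\tau_i=B^i\delta_*W$ and $\cC_i=\cC(\tau_i)$. For a node $u$ of the window, let $Y_u$ be the union of the $Y_z$ over the inputs below $u$.

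At stage $i$, each $u\in\cC_i$ has a certificate for $F_u$ on the variables $Y_u$. Each block is formed from the sets $Y_z$ of certain inputs, and its weight is the total weight of those inputs. The \emph{cost} of $u$ is the total weight of the inputs below $u$ that belong to no block. Let $C_i$ be the total cost. At stage $0$ we freeze everything, so $C_0=W$. We claim that if $i<S$ and $C_i>\xi W$, we can arrange
\begin{equation}\label{eq:gain}
C_{i+1}\le C_i-c^2W/B .
\end{equation}

Call $u\in\cC_i$ \emph{expensive} if its cost is at least $c\tau_i$. By \eqref{eq:cut}, the other nodes have total cost at most $2kcW=\xi W/2$. Each cost is at most $\tau_i$, so at least $2kcW/\tau_i$ nodes are expensive. Call $y\in\cC_{i+1}$ \emph{crowded} if at least $k^\ell$ expensive nodes lie below it. By \eqref{eq:cut}, the number of expensive nodes below uncrowded nodes is at most
\[
k^\ell\cdot\frac{2kW}{B\tau_i}=\frac{kcW}{\tau_i}.
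\]
Each expensive node has weight at least $c\tau_i$, so at most $B/c$ of them lie below any $y\in\cC_{i+1}$. Therefore at least $c^2W/(B\tau_i)$ nodes are crowded.

Initially, give each $y\in\cC_{i+1}$ the union of the certificates below it. We will save at least $\tau_i$ at each crowded $y$. Walk down from $y$, always entering a child with the most expensive nodes below it, until an expensive node $y_0$ is reached. The count falls from at least $k^\ell$ to $1$, by a factor of at most $k$ per step. Hence it strictly falls on leaving at least $\ell$ nodes of the path. Choose $\ell$ of them, $y_1,\dots,y_\ell$, listed from bottom to top. For each $j$, choose an expensive node $u_j$ in a branch that leaves the path at $y_j$.

Hold all other nodes of $\cC_i$ at their certified values. Then $F_{y_j}$ is the image of $F_{y_{j-1}}$ under a map $\phi_j(x_{Y_{u_j}})$, and $F_y$ is a fixed function of $F_{y_\ell}$. Let $\beta_j$ be the map obtained when $u_j$ takes its certified value. Apply Lemma~\ref{lem:comb}. Discard the certificates of the $u_j$ with $j\in J$, and replace them by the certificate for $\Psi_J$. The result is a certificate for $F_y$, possibly with a different value.

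The $Rb$ nodes placed in blocks now cost nothing. At most $qb$ other nodes are affected, and each costs at most $\tau_i$. The saving is at least $(cR-q)b\tau_i\ge\tau_i$, which proves \eqref{eq:gain}.

Thus $C_i\le\xi W$ at some stage $i\le S$. The union of the certificates at that stage is a certificate for $F_v$ satisfying (i). A block created from nodes of $\cC_j$ has weight between $cb\tau_j$ and $b\tau_j$. So each block has at most a fraction $1/(cR)\le\xi$ of the total weight of the blocks of its equation. Equations are only ever kept or discarded whole, and (ii) follows. Finally, distinct blocks and controls use disjoint nonempty sets of inputs, which gives (iii).
\end{proof}

\subsection{Several systems}

In the next lemma, supports belonging to different systems may overlap arbitrarily.

\begin{lemma}\label{lem:systems}
Let $\cS_1,\dots,\cS_N$ be systems with a common solution $x^*$, and let $X_0$ be a set of variables containing no control. Suppose that $\cS_j$ has at most $D_j$ blocks, that each of its supports has size at most $L_j$, and that the sizes of the largest blocks of its equations sum to at most $L_j$.

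Then for every $y\in\cX^n$ there is a common solution that agrees with $x^*$ outside $X_0$, and that differs from $y$ in at most
\begin{equation}\label{eq:distance}
2q^N\sum_{j=1}^NL_j\prod_{i<j}(D_i+1)
\end{equation}
variables of $X_0$.
\end{lemma}

\begin{proof}
Among the common solutions that agree with $x^*$ outside $X_0$, choose $x$ minimizing the size of $X=\{i\in X_0:x_i\ne y_i\}$. For $M\subseteq X$, let $x^M$ equal $y$ on $M$ and $x$ elsewhere. A \emph{$j$-move} is a nonempty $M\subseteq X$ with $|M|\le q^{N+1-j}$ such that $x^M$ solves $\cS_j,\dots,\cS_N$. By minimality there is no $1$-move. Define
\[
\lambda_j=q^N\sum_{i>j}L_i,\qquad u_{N+1}=0,\qquad u_j=(D_j+1)u_{j+1}+D_j\lambda_j+qL_j .
\]
We show by downward induction that every $X'\subseteq X$ with $|X'|>u_j$ contains a $j$-move. For $j=N+1$, any single variable will do.

Let $j\le N$. If more than $u_{j+1}$ variables of $X'$ lie outside the blocks of $\cS_j$, then a $(j+1)$-move among them is a $j$-move. Suppose this is not so. Call a block of $\cS_j$ \emph{rich} if it contains more than $u_{j+1}+\lambda_j$ variables of $X'$. If every equation had fewer than $q$ rich blocks, we would have
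\[
|X'|\le u_{j+1}+D_j(u_{j+1}+\lambda_j)+qL_j=u_j .
\]
So some equation has rich blocks $B_1,\dots,B_q$, which we list in their order of appearance.

Choose $(j+1)$-moves $M_a\subseteq X'\cap B_a$ successively for $a=1,\dots,q$. In choosing $M_a$, avoid every support in $\cS_{j+1},\dots,\cS_N$ that meets an earlier move. The earlier moves contain at most $q^N$ variables, so this excludes at most $\lambda_j$ variables, and the choice is possible. Each support in these later systems now meets at most one $M_a$. Hence every union of the $M_a$ preserves the later systems.

Evaluate the left side of the chosen equation at the $q+1$ points $x^{M_1\cup\dots\cup M_a}$, $0\le a\le q$. Two of the values coincide, say for $a<a'$. Put $M=M_{a+1}\cup\dots\cup M_{a'}$. Cancelling the common prefix and suffix shows that the stretch of the product from $B_{a+1}$ to $B_{a'}$ has the same value at $x$ and at $x^M$. So $x^M$ satisfies this equation. The other equations of $\cS_j$ are untouched, and $M$ is a $j$-move. This completes the induction.

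It follows that $|X|\le u_1$. With $P_j=\prod_{i<j}(D_i+1)$, we have $u_1=\sum_jP_j(D_j\lambda_j+qL_j)$. Since $\sum_{j<i}P_jD_j=P_i-1$, this is at most \eqref{eq:distance}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

Put $\bar r=r/\eps$, $K_i=K(\eta_i)$ and $\delta_0=1$. For $i=1,2,\dots$ define, in this order,
\[
\Pi_i=\prod_{1\le j<i}(D_j+1),\qquad
\theta_i=\frac{\eta_i}{\bar r\,\Pi_i\,q^{\Pi_i}},\qquad
\delta_i=\min\{\delta_{i-1},\theta_i,\delta_*(\theta_i/K_i)\},\qquad
D_i=D(\eta_i,\delta_i).
\]
Note that $\sum_{j<i}D_j\le\Pi_i$. Let $i_1=1$ and $i_{\alpha+1}=i_\alpha+D_{i_\alpha}+1$. Set $A=\lceil\bar r^2/\eps\rceil$ and $I=i_{A+1}$. Consider a formula with the required covers, numbered $1,\dots,I$.

\medskip\noindent\emph{Step 1: separating the occurrences of a variable.}
Freeze the variables that occur at more than $\bar r$ leaves, and those that occur at an exceptional leaf of some cover. There are at most $2\eps n$ of these.

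Call a remaining variable \emph{$\alpha$-bad} if two of its leaves have a lowest common ancestor $u$ with
\[
\delta_{i_{\alpha+1}}n<|u|\le\delta_{i_\alpha}n .
\]
These ranges are disjoint, so a variable is bad for at most $\bar r^2$ values of $\alpha$. Choose $\alpha\le A$ for which at most $\eps n$ variables are bad, and freeze those. Write $a=i_\alpha$ and $a'=i_{\alpha+1}$.

Let $v_1,\dots,v_N$ be the tops of cover $a$, so that $N\le D_a$. We assign cover $a+j$ to $v_j$, and note that $a+j<a'$. Freeze the variables below each $v_j$ with $|v_j|\le\delta_{a+j}n$. Also freeze the variables below each input $z$ of covers $1,\dots,a'-1$ with $|z|\le\delta_{a'}n$. These two operations freeze at most $\sum_i\delta_in\le\eps n$ and $\Pi_{a'}\delta_{a'}n\le\eps n$ variables. The total so far is at most $5\eps n$.

By the \emph{windows of $v_j$} we mean the windows of cover $a+j$ whose tops lie below $v_j$. Every leaf of an unfrozen variable lies below some $v_j$. For this $j$ we have $|v_j|>\delta_{a+j}n$, so by (C1) and (C3) the leaf lies below an input of a window of $v_j$. Consequently, given the frozen values, the tops of the windows of $v_1,\dots,v_N$ determine $F$.

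Moreover, for each $j$, an unfrozen variable occurs below at most one input of the windows of $v_j$. Suppose it occurred below two such inputs, $z$ and $z'$. These are incomparable, so the two leaves would have a lowest common ancestor $u$ with
\[
\delta_{a'}n<|z|\le|u|\le|v_j|\le\delta_an .
\]
The variable would then be bad.

\medskip\noindent\emph{Step 2: constructing the systems.}
Process $j=1,\dots,N$ in order, and write $i=a+j$. Call a variable \emph{free} if it has not yet been frozen or made a control. By Lemma~\ref{lem:window}(iii), the earlier steps create at most $\Pi_i$ controls. Call a window of $v_j$ \emph{spoiled} if one of those controls occurs below its top. Freeze all free variables below the tops of spoiled windows. There are at most $\bar r\,\Pi_i\delta_in\le\eta_in$ of them.

To every other window of $v_j$ apply Lemma~\ref{lem:window}, with $\xi=\theta_i/K_i$ and with $Y_z$ the set of free variables below $z$. Its hypotheses hold by Step 1 and (C2). Freeze variables as the certificates prescribe, and collect their equations into $\cS_j$. By Step 1 the supports are disjoint. By (C4), at most $\theta_in\le\eta_in$ variables become frozen or become controls. The system has at most $D_i$ blocks, its supports have size at most $\delta_in\le\theta_in$, and the sizes of its largest blocks sum to at most $\theta_in$.

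At the end, let $X_0$ be the set of free variables. At most $7\eps n$ variables lie outside $X_0$.

\medskip\noindent\emph{Step 3: solving the systems.}
The system $\cS_j$ involves no control of $\cS_1,\dots,\cS_{j-1}$. Give arbitrary values to $X_0$. Choose the controls of $\cS_N$ so as to solve $\cS_N$, then those of $\cS_{N-1}$, and so on. This gives a common solution $x^*$ that respects all frozen values.

Let $x$ be any common solution that agrees with $x^*$ outside $X_0$. The top of a spoiled window has the same value at $x$ and $x^*$, since no variable of $X_0$ occurs below it. The same is true of the other windows, by their certificates. Hence $F(x)=F(x^*)$.

Finally apply Lemma~\ref{lem:systems} with $L_j=\theta_{a+j}n$. Since $N\le D_a\le\Pi_i$ for $i>a$, the bound \eqref{eq:distance} is at most
\[
2\sum_{i>a}q^{\Pi_i}\Pi_i\theta_in\le2\eps n .
\]
Every point is therefore within distance $9\eps n$ of the level set containing $x^*$. \qed

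\section{Sparse random graphs}\label{sec:random}

In this section $V=U=\{1,\dots,n\}$ and $\rt=1$. The rules are chosen after the graph is drawn. Since they may ignore signals, the lower bound also applies to any smaller set of sensors.

\begin{theorem}\label{thm:random}
Let $G_n$ be a uniformly random $d$-regular graph with $d\ge3$ fixed, or the Erd\H{o}s--R\'enyi graph with edge probability $d/n$ and $d>1$ fixed. For every fixed finite alphabet $\cM$,
\[
\frac1n\log P^*(G_n)\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

Put $\nu=d-1$ in the regular case and $\nu=d$ in the Erd\H{o}s--R\'enyi case. We use the following known fact: conditional on two given vertices being connected, their distance minus $\log_\nu n$ is tight. This is \cite[Corollary 1.2]{EHH} for Erd\H{o}s--R\'enyi graphs, and \cite[Corollary 1.3]{HHM} for the configuration model. The uniform regular graph is the configuration model conditioned on an event whose probability is bounded away from zero \cite{Bollobas}, so the upper tail bound transfers to it.

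Fix a small $\eps>0$. By this fact and Markov's inequality, we can choose a constant $\Delta$ such that the following holds for
\[
T=\lceil\log_\nu n\rceil+\Delta
\]
and all large $n$. With probability at least $1-\eps$, at most $\eps n$ vertices of the root's component are at distance greater than $T$ from $\rt$. Freeze their signals.

\subsection{Regular graphs}

At most $3(d-1)^T=O(n)$ shortest paths of length at most $T$ start at the root. Unfold the network as in the proof of Theorem~\ref{thm:network}. By Theorem~\ref{thm:formula}, for large $n$ and all rules, $\sigma_{\rt}$ has a $2\eps$-dense level set. Lemma~\ref{lem:dense} completes the proof, since $\eps$ is arbitrary. \qed

\subsection{Erd\H{o}s--R\'enyi graphs}

Here the degrees are unbounded, so we use Lemma~\ref{lem:key} directly. Constants $C_1,C_2$ depend only on $d$ and $\Delta$. Freeze also the signals at distance less than $T/2$, whose expected number is $O(\sqrt n)$.

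Build a formula with one node for every simple path of length at most $T$ from $\rt$. Its children are its one-edge extensions of length at most $T$, together with a leaf for the endpoint's signal if that is unfrozen. A shortest path applies the rule of its endpoint, ignoring extensions that are not shortest paths. Other paths compute constants, and a path without children is a constant leaf. This formula computes $\sigma_{\rt}$, and its shape does not depend on the rules.

Each path contributes at most one leaf. Thus $|v|\le Z(v)$, where $Z(v)$ counts the paths below $v$. The expected total number of paths is at most $\sum_{l\le T}d^l\le C_1n$. With probability at least $1-\eps$, there are at most $rn$ leaves, where $r=C_1/\eps$.

\begin{lemma}\label{lem:ER}
Take $k=2$. There are functions $K(\eta)$ and $D(\eta,\delta)$ such that, for all fixed $\eta,\delta\in(0,1)$ and all large $n$, this formula has an $(\eta,K(\eta),\delta,D(\eta,\delta))$-cover with probability at least $1-\eta$.
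\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:random}, Erd\H{o}s--R\'enyi case]
Lemma~\ref{lem:key} requires finitely many covers, and $\sum_i\eta_i\le\eps$. So with probability at least $1-3\eps-o(1)$, the decision $\sigma_{\rt}$ has an $11\eps$-dense level set for every choice of rules. Apply Lemma~\ref{lem:dense} and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ER}]
Choose $H$ with $2^{-H}\le\delta$. We will fix a number $K'\ge1$ and integers $j_0,S$ below. Put $J=j_0+SH$, and take $n$ large enough that $J<T/2$.

Call a node \emph{binary} if it and its next $H$ generations form a complete binary tree. As tops, take the highest binary nodes among those at depths $j_0,j_0+H,\dots,J-H$. Each window consists of a top and its next $H$ generations. An input at depth $j$ receives weight $K'nd^{-j}$, and the other weights are obtained by addition. These are $\delta$-windows.

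Write $P_j$ for the initial segment of length $j$ of a path $P$. The leaf contributed by $P$ is exceptional if $P$ has length less than $J$, or if one of the following holds:
\begin{enumerate}[(a)]
\item no $P_j$ is an input;
\item some $P_j$ is an input, and $Z(P_j)>K'nd^{-j}$;
\item $Z(P_{j_0})>\delta n$.
\end{enumerate}
At the end we delete the windows lying below nodes $v$ of depth $j_0$ with $Z(v)>\delta n$. Then (C2) and (C3) hold, and all non-exceptional leaves lie below inputs. It remains to prove the numerical bounds in (C1) and (C4).

Condition on the presence of a given path $P$ of length between $J$ and $T$. The other edges remain independent. For $j\le J$, let $\mathcal F_j$ reveal all pairs of vertices with an endpoint at distance less than $j$ from $\rt$. Breadth-first exploration shows that, with probability $1-o(1)$ uniformly in $P$, the revealed edges and $P$ form a tree $\mathsf T$ with at most $2T$ vertices. In the limit, each explored vertex has an independent Poisson$(d)$ number of children, in addition to its successor on $P$ if it has one. The events that $P_{j_0},P_{j_0+H},\dots,P_{J-H}$ are binary involve disjoint generations. In the limit they are independent, with a common probability $p_H>0$. So (a) has conditional probability $(1-p_H)^S+o(1)$.

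We next show that, whenever $\mathsf T$ is such a tree,
\begin{equation}\label{eq:moment}
\mathbb E\big[Z(P_j)\,\big|\,P\text{ present},\mathcal F_j\big]\le C_2nd^{-j}.
\end{equation}
An extension of $P_j$ first follows $\mathsf T$ for some $i\ge0$ edges, necessarily along $P$. It then makes $c\ge0$ excursions that leave $\mathsf T$ and return to it, each followed by a possibly empty run in $\mathsf T$. It ends with a possibly empty excursion that does not return.

The expected number of excursions of length $l$ from a given vertex is at most $d^l$, and at most $d^l/n$ if the other endpoint is also given. For each returning excursion there are at most $T(2T)^2$ choices of its length, its endpoint, and the end of the following run. The excursions use distinct edges, at most $T-j-i$ in total. Summing over the length of the last one, the left side of \eqref{eq:moment} is at most
\[
\sum_{i\ge0}\sum_{c\ge0}\Big(\frac{4T^3}{n}\Big)^{c}\frac{d}{d-1}\,d^{\,T-j-i}\le C_2nd^{-j},
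\]
as claimed.

Whether $P_j$ is an input is determined by $\mathcal F_j$, and these events are disjoint for different $j$. By \eqref{eq:moment} and Markov's inequality, (b) has conditional probability at most $C_2/K'+o(1)$. Likewise (c) has conditional probability at most $C_2d^{-j_0}/\delta+o(1)$. Summing over $P$, the expected number of exceptional leaves is at most
\[
C_1n\Big\{(1-p_H)^S+\frac{C_2}{K'}+\frac{C_2d^{-j_0}}{\delta}\Big\}+o(n).
\]
Choose $K'$ in terms of $\eta$ alone, and then $j_0$ and $S$, so that this is at most $\eta^2n/3$ for large $n$. Then (C1) fails with probability at most $\eta/3$.

Let $j=j_0+(l+1)H$ with $0\le l<S$. By the same exploration, a given path of length $j$, conditioned to be present, is an input with probability $(1-p_H)^lp_H+o(1)$. The expected number of paths of length $j$ is at most $d^j$. Hence the expected total weight is at most $(1+o(1))K'n$. The expected number of inputs is at most $(J+1)d^J$. With $K=4K'/\eta$ and $D=\lceil3(J+1)d^J/\eta\rceil$, condition (C4) fails with probability at most $2\eta/3$ for large $n$.
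\end{proof}

\section{Discussion of the assumptions}\label{sec:discussion}

\subsection{An efficient scheme with many paths}

Assumption~\ref{ass:paths} cannot be replaced by local tree-likeness. The following example combines the quantized averaging rule of \cite{KM} with the random wiring used in \cite{Valiant,AB}.

\begin{proposition}\label{prop:scheme}
For every $\kappa>0$ there are a finite alphabet $\cM$, a number $\beta_0>0$, and networks of maximum degree three with $n\to\infty$ sensors, with the following properties. The ball of radius $\lfloor\log_2n\rfloor$ around the root is a tree. Every sensor has $\gamma(i)\le n^\kappa$. For binary signals that differ from $s$ with a fixed probability $\beta<\beta_0$, the optimal error probability is $\exp\{-\Omega(n)\}$.
\end{proposition}

\begin{proof}
Let $\cM=\{0,\dots,m-1\}$ and $\lambda=2(1-1/m)$, where $m\ge3$ is so large that $\lambda^{1+\kappa}>2$. Take a complete binary tree of depth $t$. A leaf holding a bit $x$ sends $(m-1)x$. A node receiving $l_1,l_2$ computes
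\[
l=\min\{m-1,\lfloor(l_1+l_2)/\lambda\rfloor\}.
\]
Then $l_1+l_2\ge\lambda l$, and the same inequality holds after each letter $l'$ is replaced by $m-1-l'$. The root decides $0$ exactly when it computes $0$.

Put $a_\tau=\lambda^\tau+(2\log m)/(\lambda-1)$ and $\beta_0=e^{-(m-1)a_0}$. Suppose the leaf bits are independent, and each equals $1$ with probability at most $\beta_0$. A node at height $\tau$ then computes $l$ with probability at most $e^{-la_\tau}$. Indeed, for $l\ge1$, induction and a union bound over the $m^2$ input pairs give $m^2e^{-\lambda la_\tau}\le e^{-la_{\tau+1}}$. So the root computes $0$ except with probability $e^{-\lambda^t}$. The symmetric statement holds with the letter $m-1$.

Take $n=\lfloor\lambda^t\rfloor$ sensors, and assign an independent uniform sensor to each leaf. Any fixed signal vector with at most $\beta_0n$ ones, or at most $\beta_0n$ zeros, is misclassified with probability at most $e^{-n}$. By a union bound over $2^n$ vectors, with high probability none is misclassified. By Chernoff's bound, with high probability each sensor gets between $1$ and $2^{t+1}/n$ leaves. Fix an assignment with both properties.

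Join each sensor to its leaves by a private tree of relays, with at most two branches at each node and all leaves at distance $\lceil\log_2(2^{t+1}/n)\rceil$ from the sensor. The relays copy the bit. All degrees are at most three, and $\gamma(i)\le2^{t+1}/n\le n^\kappa$ for large $t$. An error requires more than $\beta_0n$ incorrect signals, which has probability $\exp\{-\Omega(n)\}$.
\end{proof}

\subsection{Repeated communication}

The requirement that nodes speak only once can be traded for a limit on time. In a \emph{$T$-round protocol}, every node sends a letter of $\cM$ to each neighbor in each round. The letter may depend on the node's signal and on everything it received in earlier rounds. The root decides after round $T$.

\begin{theorem}\label{thm:rounds}
Fix $k\ge2$, $C<\infty$ and $\cM$. On networks of maximum degree at most $k+1$ with $n$ sensors, every protocol with at most $\log_kn+C$ rounds has error probability at least $\exp\{-o(n)\}$, uniformly in the network and the protocol.
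\end{theorem}

On a random $(k+1)$-regular graph, with $C$ large, this is enough time for all but a small fraction of the signals to reach the root.

\begin{proof}
We may take $T=\lfloor\log_kn+C\rfloor$. Given $\eps$, choose a constant $c$ with $3k^{T-c}\le\eps n$, and freeze the signals within distance $T-c$ of the root. Run the protocol on the tree of non-backtracking walks from $\rt$, each walk imitating its endpoint. As usual \cite{Angluin}, the root reaches the same decision.

Consider a node $u$ at depth $j$ of this tree, with $1\le j\le T$. The messages between $u$ and its parent in round $\tau$ depend only on signals at depth at most $j+\tau-1$. They are therefore constant for $\tau\le T-c-j+1$. They cannot affect the decision for $\tau>T-j+1$. At most $c$ rounds remain. Let the value of $u$ be the table that gives its upward messages in these rounds as a function of the downward messages in these rounds.

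The number of possible tables is bounded. By simulating round by round, the table of $u$ is determined by its signal and its children's tables, and the root's decision is determined in the same way. We thus have a formula with bounded alphabet, bounded fan-in and $O(k^T)=O(n)$ leaves. Apply Theorem~\ref{thm:formula} and Lemma~\ref{lem:dense}.
\end{proof}

\subsection{Other signal distributions}

Independence of the signals enters the lower bounds only through Lemma~\ref{lem:dense}. Its proof needs just that, under each hypothesis, changing one signal changes the probability of the vector by a bounded factor. Theorems~\ref{thm:network}, \ref{thm:random} and~\ref{thm:rounds} therefore hold for dependent signals on a fixed finite set $\cX$ with this property.

They also hold for i.i.d.\ signals with any fixed mutually absolutely continuous laws $p_0,p_1$, such as two Gaussians. Given $\eta>0$, choose a set that has probability at least $1-\eta$ under both laws and on which the log-likelihood ratio is bounded. Let $p_0',p_1'$ be the laws conditioned on this set. For small $\beta>0$,
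\[
\mu_s=\frac{(1-\beta)p_s'-\beta p_{1-s}'}{1-2\beta}
\]
is a probability measure, and $p_s'=(1-\beta)\mu_s+\beta\mu_{1-s}$. A sensor holding a binary signal with error probability $\beta$ can thus simulate the conditioned signal. Hence the optimal error for $(p_0,p_1)$ is at least $(1-\eta)^n$ times the optimal error for these binary signals. Since $\eta$ is arbitrary, \eqref{eq:subexp} follows.

\end{document}
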